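\documentclass[preprint,12pt]{elsarticle}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{frontmatter}

\title{Decay bounds for analytic functions of banded matrices over
$C^*$-algebras via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Benzi and Boito on the exponential
off-diagonal decay of $f(A)$, where $A$ is a banded, possibly nonnormal
matrix over a unital $C^*$-algebra and $f$ is analytic near a compact set
containing the field of values of $A$. The maximum principle, applied to one
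entry of the resolvent, replaces both Crouzeix's theorem and polynomial
approximation. It gives the same decay rates, with constants that depend only
on the function, the set and the bandwidth.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Exponential bounds for the entries of functions of banded matrices are known
for inverses \cite{DMS}, for analytic functions of Hermitian matrices
\cite{BG} and for analytic functions of diagonalizable matrices \cite{BR}.
They are used in electronic structure theory \cite{BBR} and in the analysis
of Krylov subspace methods \cite{PS}, among other areas.

Benzi and Boito \cite{BB} obtained such bounds for matrices over a
$C^*$-algebra, with no assumption of normality. Their main result
\cite[Theorems 13 and 14]{BB} is the following.\footnote{Theorem numbers and
quoted constants refer to the arXiv version of \cite{BB}.} Let $A$ have
bandwidth $m$, and let $f$ be analytic near a connected compact set
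containing the field of values of $A$. Then
\begin{equation}\label{goal}
\|[f(A)]_{ij}\|\le K\lambda^{|i-j|},
\end{equation}
where $K$ and $\lambda<1$ are computable and independent of the order of $A$.
We know of three earlier routes to bounds of this kind.

\begin{enumerate}
\item The proof in \cite{BB} combines Bernstein's theorem on approximation by
Faber series with Crouzeix's theorem \cite{Cr}. The latter now has shorter
proofs \cite{CP,RS}, and its optimal constant $2$ has been established by Jin
\cite{Jin} and by Lorist and Schwenninger \cite{LS}.
\item For complex matrices and convex sets, Pozza and Simoncini \cite{PS} use
the Faber series of $f$ and Beckermann's inequality \cite{Be} for Faber
polynomials of an operator. This gives particularly good constants.
\item The Combes--Thomas method \cite{CT}, \cite[Section 11]{Ki} conjugates
$A$ by exponential weights and estimates the resulting perturbation of the
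resolvent. In its usual form it gives a rate dictated by that perturbation
estimate, and not the rate of \cite{BB}.
\end{enumerate}

The proof given here uses no approximating polynomials, no weights, and
neither Crouzeix's nor Beckermann's inequality. An entry of the resolvent far
from the diagonal has a zero of high order at infinity. By the maximum
principle it is therefore exponentially small on the contour that defines
$f(A)$. The only estimate needed on $A$ is that the norm of its resolvent is
at most the reciprocal of the distance to the field of values. The proof of
\eqref{goal}, with the rates of \cite{BB}, is complete by the end of
section~\ref{general}.

The device has a precedent in approximation theory. The duality proof of the
Bernstein--Walsh theorem applies the maximum principle to the Cauchy
transform of a measure with vanishing moments; see Bagby and Levenberg
\cite{BL} and the survey \cite{Le}. Also related is the work of Toh and
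Trefethen \cite{TT}, who bound Faber polynomials of an operator by means of
resolvent estimates. Our contribution is to apply the maximum principle
directly to the matrix entry, which makes both halves of the proof in
\cite{BB} unnecessary.

The remaining sections recover the companion statements of \cite{BB}: the
normal and Hermitian cases, the intermediate bound by the best approximation
error, and sparse and quaternion matrices. The Hermitian constants and the
intermediate bound are obtained by variants of known arguments, which we give
in full. Two explicit prefactors and one auxiliary inequality in \cite{BB}
are false as printed. We prove corrected versions and give counterexamples in
section~\ref{examples}.

\section{Background and notation}\label{background}

Let $\cA_0$ be a unital $C^*$-algebra, represented faithfully and unitally on
a Hilbert space $\mathcal H$. Then $\cA=\cA_0^{n\times n}$ is a $C^*$-algebra
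of operators on $\mathcal H^n$, and $\|b_{ij}\|\le\|B\|$ for all
$B=[b_{ij}]\in\cA$. An element of $\cA$ that is invertible as an operator is
invertible in $\cA$; see \cite{KR} for these facts. We say that $A\in\cA$ has
{\em bandwidth} $m\ge1$ if $a_{ij}=0$ for $|i-j|>m$. In that case
\begin{equation}\label{band}
[A^k]_{ij}=0\qquad\text{for } 0\le k<\lceil |i-j|/m\rceil .
\end{equation}

We write $W(A)$ for the {\em closed} field of values, that is, the closure of
$\{\langle Ax,x\rangle\,;\,\|x\|=1\}$. It is compact, and it is convex by the
Toeplitz--Hausdorff theorem. If $\cF\supset W(A)$ is compact, then
\begin{equation}\label{res}
\sigma(A)\subset\cF,\qquad
\|(zI-A)^{-1}\|\le\frac1{\dist(z,\cF)}\quad\text{for } z\notin\cF .
\end{equation}
Indeed, for a unit vector $x$ both $\|(zI-A)x\|$ and $\|(zI-A)^*x\|$ are at
least $|z-\langle Ax,x\rangle|\ge\dist(z,\cF)$. For a normal element of a
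$C^*$-algebra, \eqref{res} holds as soon as $\sigma(A)\subset\cF$, since the
norm of the resolvent then equals its spectral radius.

The hypothesis on $f$ in \cite{BB} is expressed through level curves. Let
$\cF$ be a {\em continuum}, meaning a compact connected subset of $\mathbb C$
with more than one point. Let
$$
\Psi(w)=\rho w+c_0+c_1w^{-1}+\cdots,\qquad \rho>0,
$$
map $|w|>1$ conformally onto the unbounded component of
$\mathbb C\setminus\cF$. For $R>1$ the image of the circle $|w|=R$ is a
Jordan curve $C_R$, whose interior $I(C_R)$ contains $\cF$. If
$\mathbb C\setminus\cF$ is connected, the closures of these regions decrease
to $\cF$ as $R\downarrow1$. In that case any function analytic near $\cF$ is
analytic in $I(C_{R_0})$ for some $R_0>1$. We set
$$
M(R)=\max_{z\in C_R}|f(z)|,\qquad
\kappa(r)=\max_{|w|=r}\frac{|w\Psi'(w)|}{\dist(\Psi(w),\cF)}\quad(r>1).
$$
The number $\kappa(r)$ is finite and depends only on $\cF$ and $r$.

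\section{Bounds for the general case}\label{general}

In the following estimate, the case to keep in mind is $L(B)=b_{ij}$.

\begin{proposition}\label{basic}
Let $A$ be an element of a unital $C^*$-algebra satisfying \eqref{res} for a
continuum $\cF$, and let $f$ be analytic in $I(C_{R_0})$. Let $L$ be a linear
map of norm at most $1$ from the algebra to a Banach space, and let $d\ge0$
be an integer such that $L(A^k)=0$ for $0\le k<d$. Then
$$
\|L(f(A))\|\le\kappa(r)\,M(R)\,(r/R)^d\qquad\text{for } 1<r<R<R_0 .
$$
\end{proposition}

\begin{proof}
Put $G(w)=w\Psi'(w)\,(\Psi(w)I-A)^{-1}$ for $|w|>1$. Substituting $z=\Psi(w)$
in the Cauchy integral over $C_R$ that defines $f(A)$, we get
$f(A)=\frac1{2\pi{\rm i}}\int_{|w|=R}f(\Psi(w))\,G(w)\,\frac{dw}{w}$, and so
\begin{equation}\label{cauchy}
\|L(f(A))\|\le M(R)\max_{|w|=R}\|L(G(w))\| .
\end{equation}
For large $|z|$ the Neumann series gives
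$$
L\big((zI-A)^{-1}\big)=\sum_{k\ge d}L(A^k)\,z^{-k-1}=O(|z|^{-d-1}).
$$
Hence $w^dL(G(w))$ is analytic for $|w|>1$, including at infinity. By the
maximum principle\footnote{The vector-valued principle follows from the
scalar one by composing with linear functionals of norm one.} and
\eqref{res},
$$
R^d\max_{|w|=R}\|L(G(w))\|\le r^d\max_{|w|=r}\|L(G(w))\|\le r^d\kappa(r).
$$
Inserting this in \eqref{cauchy} completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $A\in\cA_0^{n\times n}$ have bandwidth $m$, let $\cF$ be a continuum
containing $W(A)$, and let $f$ be analytic in $I(C_{R_0})$. Then for
$1<r<R<R_0$ and all $i,j$,
$$
\|[f(A)]_{ij}\|\le K\lambda^{|i-j|},\qquad
K=\kappa(r)M(R),\quad\lambda=(r/R)^{1/m}.
$$
\end{theorem}

\begin{proof}
By \eqref{band} and \eqref{res}, Proposition~\ref{basic} applies with
$L(B)=b_{ij}$ and $d=\lceil|i-j|/m\rceil$.
\end{proof}

This contains \cite[Theorems 10 and 13]{BB}. The number called $q$ there is
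$1/R_0$ in our normalization, and $r/R$ takes every value in $(q,1)$. We thus
obtain all the rates $\lambda=(q+\varepsilon)^{1/m}$ of the original proof.

The constants in Theorem~\ref{main} do not involve $n$, so the bound is
uniform over any sequence of matrices with a common $\cF$ and $m$. The
version for sequences in \cite[Theorem 14]{BB} also allows the enclosing set
to have holes, in which $f$ may be singular. This case follows by using
Theorem~\ref{main} finitely many times.

\begin{theorem}\label{sequence}
Let $f$ be analytic in an open neighborhood $U$ of a compact set $\cC$. Let
$A_n\in\cA_0^{n\times n}$ have bandwidth $m$ and satisfy $W(A_n)\subset\cC$
for all $n$. Then there are explicitly computable constants $K$ and
$0<\lambda<1$, depending only on $f$, $\cC$ and $m$, such that
$$
\|[f(A_n)]_{ij}\|\le K\lambda^{|i-j|}\qquad\text{for all } n,i,j .
$$
\end{theorem}

\begin{proof}
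Tile the plane with closed squares of diameter
$\eta<\dist(\cC,\mathbb C\setminus U)$. Finitely many of them meet $\cC$.
List all convex hulls of nonempty sets of these squares, and keep those
contained in $U$. For each of these finitely many polygons fix admissible $r$
and $R$ in Theorem~\ref{main}, and let $K$ and $\lambda$ be the largest of
the resulting constants. Since $W(A_n)$ is convex, the convex hull of the
squares meeting $W(A_n)$ lies within distance $\eta$ of $W(A_n)$. It is
therefore on the list, and it contains $W(A_n)$.
\end{proof}

\begin{remark}\label{koebe}
One need not compute $\kappa(r)$, because $\kappa(r)\le(r+1)/(r-1)$ for every
continuum. Indeed, a univalent function $\phi$ on the unit disk with
$\phi(0)=0$ satisfies $|s\phi'(s)/\phi(s)|\le(1+|s|)/(1-|s|)$
\cite[Chapter 2]{Du}. Apply this to $\phi(s)=1/(\Psi(1/s)-b)$ for each
$b\in\cF$. Under the assumptions of Theorem~\ref{main} we thus have
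$$
\|[f(A)]_{ij}\|\le\frac{r+1}{r-1}\,M(R)\left(\frac rR\right)^{|i-j|/m}.
$$
None of our proofs depends on this remark.
\end{remark}

\section{Bounds for the normal and Hermitian cases}\label{hermitian}

The field of values entered Theorem~\ref{main} only through \eqref{res}. For
normal $A$, that theorem therefore holds for every continuum
$\cF\supset\sigma(A)$.

For a Hermitian matrix with spectrum in $\cF=[-1,1]$ we have
$\Psi(w)=\frac12(w+w^{-1})$. The curve $C_\chi$ is the ellipse with foci
$\pm1$ whose semi-axes have sum $\chi$. Here $G$ is known explicitly, which
allows us to dispense with $r$. The computation is the classical one behind
Bernstein's estimate, on which \cite{BG,BB} rely.

\begin{theorem}\label{thm_herm}
Let $A\in\cA_0^{n\times n}$ be Hermitian, with bandwidth $m$ and
$\sigma(A)\subset[-1,1]$. Let $\chi>1$, and let $f$ be analytic in
$I(C_\chi)$ and continuous on its closure. Then for all $i,j$,
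$$
\|[f(A)]_{ij}\|\le\frac{2\chi M(\chi)}{\chi-1}\,\chi^{-|i-j|/m}.
$$
\end{theorem}

\begin{proof}
For $|w|>1$ and real $t$, summing two geometric series gives
$$
\frac{w\Psi'(w)}{\Psi(w)-\cos t}=\frac{w^2-1}{w^2-2w\cos t+1}
=1+2\sum_{k\ge1}w^{-k}\cos kt .
$$
Thus $G(w)=I+2\sum_{k\ge1}T_k(A)w^{-k}$, where the Chebyshev polynomials
satisfy $\|T_k(A)\|\le1$. By \eqref{band}, the $(i,j)$ entry of this series
starts at $k=d:=\lceil|i-j|/m\rceil$. Its norm on $|w|=R$ is therefore at
most $2R^{1-d}/(R-1)$. Use \eqref{cauchy} and let $R\uparrow\chi$.
\end{proof}

The bound does not depend on $n$, and $f$ need not be real on the real axis.
This gives \cite[Theorems 6 and 7]{BB}, with the prefactor corrected as
explained in Example~\ref{ex_pref}.

\begin{remark}\label{disk}
Suppose that $A$ has bandwidth $m$ and $\|A\|\le\rho$, and that $f$ is
analytic near the disk $|z|\le\rho R$, where $\rho>0$ and $R>1$. Taking
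$\Psi(w)=\rho w$ gives $G(w)=\sum_{k\ge0}(A/\rho)^kw^{-k}$, and in the same
way
$$
\|[f(A)]_{ij}\|\le\frac{R\,M(R)}{R-1}\,R^{-|i-j|/m}.
$$
This is the corrected disk bound of \cite[Section 7.2]{BB}, without the
Crouzeix constant that multiplies it there.
\end{remark}

\section{Bounds in terms of the best approximation error}\label{best}

Let $\mathbb P_k$ be the space of polynomials of degree at most $k$, and let
$E_k(f,\cC)=\min_{p\in\mathbb P_k}\max_{\cC}|f-p|$. The statement of
\cite[Theorem 14]{BB} records the two steps of its proof,
\begin{equation}\label{chain}
\|[f(A)]_{ij}\|\le\cQ\,E_k(f,\cC)\le K\lambda^k ,
\end{equation}
where $|i-j|>km$ is understood and $\cQ\le11.08$ is a universal constant. We
have needed neither step, but we prove both so that the whole statement is
covered.

The second step is another instance of Proposition~\ref{basic}. The first is
a form of Crouzeix's theorem (Remark~\ref{equiv}). For it we use the positive
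kernel of Delyon and Delyon \cite{DD} and the argument of Crouzeix and
Palencia \cite{CP}, as shortened by Ransford and Schwenninger \cite{RS}.
Settling for $\cQ=3$ lets us omit their lemma on the boundary behavior and
contractivity of the Cauchy transform.

\begin{theorem}\label{thm_best}
Let $f$ be analytic near a compact set $\cC$.
\begin{enumerate}
\item If $A\in\cA_0^{n\times n}$ has bandwidth $m$ and $W(A)\subset\cC$, then
$\|[f(A)]_{ij}\|\le3E_k(f,\cC)$ whenever $|i-j|>km$.
\item If $\cC$ is a continuum and $f$ is analytic in the associated region
$I(C_{R_0})$, then $E_k(f,\cC)\le\kappa(r)M(R)(r/R)^{k+1}$ for $1<r<R<R_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the second item, apply Proposition~\ref{basic} to the function
$z\mapsto z$, which is a normal element of $C(\cC)$ with spectrum $\cC$. Take
for $L$ the quotient map onto $C(\cC)/\mathbb P_k$, and $d=k+1$.

For the first item, \eqref{band} gives $[f(A)]_{ij}=[(f-p)(A)]_{ij}$ for all
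$p\in\mathbb P_k$. Every neighborhood of $W(A)$ contains a bounded open
convex polygon $\Omega\supset W(A)$. It therefore suffices to show, for any
such polygon, that
$$
c:=\sup\{\|h(A)\|\,;\,h\text{ analytic in }\Omega,\ |h|\le1\}\le3 .
$$
The Cauchy formula shows that $c<\infty$. By dilating about a point of
$\Omega$, we see that $c$ is also the supremum over those $h$ that are
analytic near $\overline\Omega$. Fix such an $h$ and put
$$
\tilde h(z)=\frac1{2\pi{\rm i}}\int_{\partial\Omega}
\frac{\overline{h(\zeta)}}{\zeta-z}\,d\zeta,\qquad z\in\Omega .
$$
Let $\nu$ be the outer unit normal at $\zeta\in\partial\Omega$, so that
$d\zeta={\rm i}\nu\,ds$. Set $X=\nu(\zeta I-A)^{-1}$ and $P=(X+X^*)/2\pi$.
By convexity $X^{-1}=\bar\nu(\zeta I-A)$ has nonnegative Hermitian part.
Multiplying by $X^*$ on the left and by $X$ on the right gives $P\ge0$. The
Cauchy formula and Fubini's theorem give
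$$
\int_{\partial\Omega}P\,ds=2I,\qquad
\int_{\partial\Omega}\bar h\,P\,ds=\tilde h(A)+h(A)^* .
$$
Since $|\langle Px,y\rangle|\le\frac12(\langle Px,x\rangle+\langle
Py,y\rangle)$, it follows that $\|\tilde h(A)+h(A)^*\|\le2$. The same
inequality for a $1\times1$ matrix $z\in\Omega$ shows that
$|\tilde h(z)|\le3$. With $T=h(A)$ we now have
$$
\|T\|^3=\|TT^*T\|
=\big\|T\big(\tilde h(A)+T^*\big)T-(h^2\tilde h)(A)\big\|\le2c^2+3c .
$$
Hence $c^3\le2c^2+3c$, that is, $c\le3$.
\end{proof}

For a continuum with connected complement, the hypothesis of the second item
always holds for some $R_0>1$. For a set with holes the second inequality in
\eqref{chain} can fail (Example~\ref{ex_hole}), although the decay bound
remains true by Theorem~\ref{sequence}.

\begin{remark}\label{equiv}
Any proof of the first inequality in \eqref{chain} also proves Crouzeix's
theorem with some constant. Given $A$ and $b\in W(A)$, the $2\times2$ matrix
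over $\cA$
$$
B=\frac12\left[\begin{array}{cc}A+bI&A-bI\\A-bI&A+bI\end{array}\right]
$$
is unitarily equivalent to $A\oplus bI$. Thus $W(B)=W(A)$ and
$[f(B)]_{12}=\frac12(f(A)-f(b)I)$. The case $k=0$ then yields
$\|f(A)\|\le(2\cQ+1)\max_{W(A)}|f|$. Conversely, the sharp inequality
$\|g(A)\|\le2\max_{W(A)}|g|$ of \cite{Jin,LS}, valid for $g$ analytic near
$W(A)$, improves $\cQ=3$ to $\cQ=2$.
\end{remark}

\section{General sparsity patterns and quaternion matrices}

Let $d(i,j)$ be the length of a shortest path from $i$ to $j$ in the directed
graph whose edges are the pairs $(k,l)$ with $a_{kl}\ne0$. Then
$[A^k]_{ij}=0$ for $k<d(i,j)$, and this can be used in place of \eqref{band}.
Theorems~\ref{main}--\ref{thm_herm} therefore hold without the bandwidth
assumption, with $d(i,j)$ in place of $|i-j|/m$. For instance, the bound of
Theorem~\ref{main} becomes
$$
\|[f(A)]_{ij}\|\le\kappa(r)M(R)\,(r/R)^{d(i,j)} .
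$$
If there is no path, letting $d\to\infty$ shows that the entry vanishes. No
bound on the degrees of the nodes is required. If $A$ has lower bandwidth $p$
and upper bandwidth $s$, then $d(i,j)\ge(i-j)/p$ for $i\ge j$ and
$d(i,j)\ge(j-i)/s$ for $i<j$. This gives the two rates of
\cite[Theorem 11]{BB}.

Quaternion matrices are handled as in \cite{BB}. The standard isometric
embedding of $\mathbb H$ in $\mathbb C^{2\times2}$, applied to each entry,
turns $A\in\mathbb H^{n\times n}$ into a matrix $\varphi(A)$ over
$\cA_0=\mathbb C^{2\times2}$ with the same sparsity pattern. Let $f$ be a
power series with real coefficients and radius of convergence greater than
$\|\varphi(A)\|$. Then $\varphi(f(A))=f(\varphi(A))$, so each of our bounds
for $\|[f(\varphi(A))]_{ij}\|$ is a bound for $|[f(A)]_{ij}|$.

\section{Examples}\label{examples}

The first example shows that the exponential rate in Theorem~\ref{main}
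cannot be lowered below $R_0^{-1/m}$ in general. The other two account for
the differences between our statements and those printed in \cite{BB}.

\begin{example}
Let $J_n$ be the nilpotent Jordan block of order $n$, let $\cF$ be the closed
unit disk, and let $f(z)=1/(R_0-z)$ with $R_0>1$. Here $m=1$ and
$[f(J_n)]_{1n}=R_0^{-n}$. Theorem~\ref{main} gives every
$\lambda\in(1/R_0,1)$, and no $\lambda<1/R_0$ is possible with $K$
independent of $n$.
\end{example}

\begin{example}\label{ex_pref}
Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$f(z)=z$, so that $[f(A)]_{12}=1$. In our notation, the prefactors printed in
\cite{BB} for the interval and for the disk are
$$
\max\Big\{\|f(A)\|,\frac{2M(\chi)}{\chi-1}\Big\}
\qquad\text{and}\qquad
\max\Big\{\|f(A)\|,\frac{\cQ\,M(R)}{R-1}\Big\}.
$$
With $\chi=3$ the first would bound this entry by $5/9$. With $\rho=1$ and
$R=13$ the second would bound it by $\cQ/12<1$. The discrepancy arises
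because $|i-j|>km$ permits $k+1=\lceil|i-j|/m\rceil$, but not
$k+1=|i-j|/m+1$. After this correction, the argument of \cite{BB} gives the
constant of Theorem~\ref{thm_herm} and $\cQ$ times the constant of
Remark~\ref{disk}.
\end{example}

\begin{example}\label{ex_hole}
Let $\cC$ be the unit circle, $f(z)=1/z$ and $A_n=I_n$. The hypotheses of
\cite[Theorem 14]{BB} hold. However, $\int_{\cC}(f-p)\,dz=2\pi{\rm i}$ for
every polynomial $p$, so $E_k(f,\cC)\ge1$ for all $k$.
\end{example}

\section{Conclusions and outlook}

The decay bound \eqref{goal} of Benzi and Boito follows, with its rate, from
the elementary resolvent estimate \eqref{res} and one application of the
maximum principle. Crouzeix's theorem is needed only if one wishes to compare
the entries of $f(A)$ with the best approximation error.

The proof of Proposition~\ref{basic} makes no use of the involution, and it
estimates the resolvent only on the curve $C_r$. It may therefore be useful
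for matrices over Banach algebras, and for matrices whose pseudospectra are
much smaller than their field of values.

\end{document}
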